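# Zero-Error Sum Modulo Two with a Common Observation and a Common Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters observe $(X,Z)$ and $(Y,Z)$, where the bits $X$ and $Y$ are independent given $Z$. A receiver must compute $X\oplus Y$ without error. For the source studied by Sefidgaran and Tchamkerten, we show that if the transmitters must also deliver a common message of rate $R_0\ge 0.567$, the optimal sum-rate is exactly $R_0+H(X,Y)$. Hence no lower bound for this source that is additive under a common message can exceed $H(X,Y)$. The same scheme gives the optimal zero-error sum-rate for recovering any finite pair of sources together with a long enough common message. Without a message, we determine the optimal sum-rate for an open set of binary sources, and for infinitely many two-parameter families on which it equals $H(X,Y)$.

## I. Introduction

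Körner and Marton [1] showed that the modulo two sum of two separately encoded bits can cost less than the Slepian–Wolf sum-rate $H(X,Y)$ [2]. Under vanishing error probability, Ahlswede and Han [3] gave a more general scheme, and Nair and Wang [4] gave a new converse. Tsujino and Watanabe [5] recently identified the binary sources for which Slepian–Wolf coding is optimal. Less is known under zero error. Even for the recovery of both sources, the single-letter bounds of Koulgi, Tuncel, Regunathan and Rose [6] need not meet.

Sefidgaran and Tchamkerten [7] studied the zero-error sum when both transmitters also see a variable $Z$ such that $X-Z-Y$ is a Markov chain. Their converse first bounds the total length by the joint entropy of the two transmitted indices. It then bounds that entropy using a conditionally independent copy of the sources. Under vanishing error, random binning makes the first step lossless. That argument is not available under zero error.

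We give a zero-error substitute for binning. It applies when the transmitters share an independent message, of rate $R_0$, that the receiver also wants. They insert impossible symbol pairs into their sequences, at positions that encode the message. This leads to four results.

1. For the example of [7], the optimal sum-rate is $R_0+H(X,Y)$ whenever $R_0\ge0.567$ (Theorem 1).
2. For the recovery of an arbitrary finite pair of sources, the optimal sum-rate has a single-letter formula once $R_0$ reaches an explicit threshold (Theorem 2).
3. For every source with $X-Z-Y$, the first step of [7], applied to the least favorable coupling, becomes lossless as $R_0\to\infty$. Under an explicit condition, the limit has a single-letter formula (Theorem 3).
4. For two classes of sources satisfying that condition, no message is needed. This solves the original problem of [7] for those sources (Theorem 4).

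We do not determine the optimal sum-rate for the example of [7] when $R_0=0$.

Common parts of sources have been used in zero-error coding to avoid sending them twice [8], and in lossy coding to coordinate quantizers [9]. Here the common part lowers the cost of data that are independent of it. Zero-error rates were already known not to be additive for coding with side information, through the Schläfli graph and its complement [10]. The insertion scheme is rejection sampling [11] run backwards, and it resembles bit stuffing [12]. Combinatorially, it is a weighted analogue of decomposing a complete graph into copies of a given graph [13].

Section II sets up the problem. Section III states Theorems 1 and 2, and Section IV proves them. Section V treats general sources.

## II. Preliminaries

Let $X$ and $Y$ be binary, let $Z$ be finite, and let $X-Z-Y$ be a Markov chain. Bold letters denote sequences of length $n$, drawn i.i.d. unless stated otherwise. Logarithms are binary, $h_b$ is the binary entropy, and $\bar t=1-t$. When $Z$ is binary, $p=P(Z=0)\in(0,1)$.

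The common message $M_0$ consists of $\lfloor nR_0\rfloor$ uniform bits, independent of the sources. In a *scheme*, the transmitters compute indices
$$M_1=m_1(\mathbf X,\mathbf Z,M_0),\qquad M_2=m_2(\mathbf Y,\mathbf Z,M_0)$$
and send them with uniquely decodable codes. From $(M_1,M_2)$, the receiver must recover $(\mathbf X\oplus\mathbf Y,M_0)$ with probability one. The total expected length is at least $H(M_1)+H(M_2)$.

Let $R^*(R_0)$ be the infimum of the numbers $R$ such that, for all large $n$, some scheme has total expected length at most $nR$. The problem of [7] is to find $R^*(0)$. Extra message bits can be sent uncoded, so $R^*(R_0)-R_0$ is nonincreasing. Define
$$R_\infty=\lim_{R_0\to\infty}\big(R^*(R_0)-R_0\big).$$
Call a lower bound $\beta$ *additive* if $R^*(R_0)\ge R_0+\beta$ for all $R_0\geq 0$. Then $R_\infty$ is the largest additive bound.

A *coupling* of a finite triple $(A,B,Z)\sim P$ is a law $Q$ such that
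$$Q_{AZ}=P_{AZ},\qquad Q_{BZ}=P_{BZ},\qquad \operatorname{supp}Q\subseteq\operatorname{supp}P.$$
Let $H^*_Z(A,B)$ be the maximum of $H_Q(A,B)$ over all couplings. When $Z$ is constant, we write $H^*(A,B)$. The next statement rests on the standard fact that a zero-error code depends only on supports and marginals (cf. [6]).

**Proposition 1.** *If all schemes without a message satisfy $H^*_{\mathbf Z}(M_1,M_2)\ge n\beta-o(n)$, then $\beta$ is an additive bound.*

The true law is a coupling, so every lower bound on $H(M_1,M_2)/n$ is additive. This includes the cut-set bound and the bounds of [7, Theorems 1 and 2].

## III. Main Result

The example of [7], with both bits complemented, is
$$\begin{aligned}Z=0:&\quad X\text{ is uniform and }Y=0,\\ Z=1:&\quad Y\text{ is uniform and }X=0.\end{aligned}\tag{1}$$
Complementing both bits does not change their sum. For this source $H(X,Y)=1+h_b(p)/2$. At $p=1/2$ this equals $1.5$, while the lower bound of [7] is $3-\log 3\approx1.415$.

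**Theorem 1.** *For the source (1) and every $R_0\ge0$,*
$$R^*(R_0)\ge R_0+1+\tfrac12h_b(p).$$
*Equality holds whenever $R_0\ge\rho(p)$, where*
$$\rho(p)=(1+\theta)\log(1+\theta)-\theta\log\theta,\qquad\theta=p\bar p/2.$$
*In particular, equality holds for all $p$ if $R_0\ge0.567$.*

The scheme is easy to describe at $p=1/2$. The source never produces $(X,Y)=(1,1)$. Both transmitters insert ones at the same $n/8$ positions, selected by the message, and then compress their strings separately. The receiver finds these positions by looking for the pair $(1,1)$.

Each string has length $9n/8$, and about a third of its symbols are ones. The sum-rate is therefore $\frac94h_b(\frac13)\approx2.066$. The positions carry the rate $\frac98h_b(\frac19)\approx0.566$. The difference is exactly $3/2$.

This is a special case of a result on zero-error Slepian–Wolf coding.

**Theorem 2.** *Let $(A,B)$ be a finite pair with support $E\subseteq\mathcal A\times\mathcal B$, where $\mathcal A$ and $\mathcal B$ are the supports of $A$ and $B$. The coupling that attains $H^*(A,B)$ agrees on $E$ with a positive product function $w(s,t)=w_1(s)w_2(t)$ on $\mathcal A\times\mathcal B$. Put*
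$$\theta=\sum_{e\notin E}w(e),\qquad \rho=(1+\theta)\log(1+\theta)-\sum_{e\notin E}w(e)\log w(e).$$
*Suppose the transmitters observe $(\mathbf A,M_0)$ and $(\mathbf B,M_0)$, and the receiver wants $(\mathbf A,\mathbf B,M_0)$ without error. If $R_0\ge\rho$, the optimal sum-rate is $R_0+H^*(A,B)$.*

We note three consequences for the source (1).

*The limit of additive bounds.* Theorem 1 gives $R_\infty=1+h_b(p)/2$. A uniform common bit is itself a source of the kind considered in [7]: take $X=Z$ and $Y=0$. So either $R^*(0)=1+h_b(p)/2$, or coding (1) jointly with this trivial source is strictly cheaper than coding the two separately. Any larger lower bound would have to establish the second alternative.

*Without $Z$, additivity fails.* Suppose the transmitters see only $\mathbf X$ and $\mathbf Y$. Every $\mathbf x$ can occur with $\mathbf y=\mathbf 0$, and conversely, so both encoders must be injective. The sum alone thus costs exactly $H(X)+H(Y)$, which exceeds $1.622$ at $p=1/2$. A common bit alone costs $1$. Our scheme does not use $Z$, so the two together cost only $2.5$.

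*The message can be part of $\mathbf Z$.* Suppose there is no external message, but the receiver also wants the first $\lambda n$ symbols of $\mathbf Z$. If $\lambda h_b(p)\ge(1-\lambda)\rho(p)$, the optimal sum-rate is
$$1+(1+\lambda)h_b(p)/2.$$
At $p=1/2$ it suffices that $\lambda\ge0.362$. To achieve this rate, each transmitter sends uncoded its uniform bits from the first $\lambda n$ positions. The requested part of $\mathbf Z$ serves as the message, through its index among the typical sequences, and is sent uncoded if atypical. For the converse, the indices determine the first $\lambda n$ source triples. Once these are fixed, Lemma 1 below applies to the remaining positions.

## IV. Proofs

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and the next lemma, which is proved at the end of this section.

**Lemma 1.** *For the source (1), every scheme without a message satisfies*
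$$H(M_1,M_2)\ge n\big(1+h_b(p)/2\big).$$

For achievability, apply Theorem 2 to $(X,Y)$. Its support is $\{00,10,01\}$, and a law on this set is determined by its marginals. Hence $H^*(X,Y)=H(X,Y)$. The only pair outside the support has weight
$$w(1,1)=\frac{w(1,0)\,w(0,1)}{w(0,0)}=\frac{(p/2)(\bar p/2)}{1/2}=\frac{p\bar p}2,$$
so $\rho=\rho(p)$. Finally, $\rho(p)$ increases with $\theta$, and $\theta\le1/8$. Thus $\rho(p)\le\rho(1/2)<0.567$. ∎

*Proof of Theorem 2.* Let $P$ be the law of $(A,B)$, and let $Q$ attain $H^*(A,B)$.

*i. Product form.* This step is classical [14]. The law $Q$ is positive on $E$, since otherwise the entropy of $(1-\tau)Q+\tau P$ would have derivative $+\infty$ at $\tau=0$. By first-order optimality, $\log Q$ is orthogonal to every function on $E$ whose row and column sums vanish. It is therefore a function of $s$ plus a function of $t$. This gives $w$.

Since $P$ and $Q$ have the same marginals, it also gives
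$$\sum_{e\in E}P(e)\log\frac1{w(e)}=\sum_{e\in E}Q(e)\log\frac1{w(e)}=H^*(A,B).\tag{2}$$
The total mass of $w$ is $1+\theta$. Hence $w/(1+\theta)$ is the product of a probability distribution $\pi_1$ on $\mathcal A$ and a probability distribution $\pi_2$ on $\mathcal B$.

*ii. The scheme.* A *pattern* is a string made of $n$ blanks and, for each pair $e\notin E$, exactly $n_e=\lfloor nw(e)\rfloor$ copies of $e$. Its length is $N=n+\sum_{e\notin E} n_e$. By Stirling's formula, the number of patterns is
$$\frac{N!}{n!\prod_{e\notin E}n_e!}=2^{n\rho+O(\log n)}.$$
The first $n\rho-O(\log n)$ message bits select a pattern injectively. Transmitter 1 sends the other $n(R_0-\rho)+O(\log n)$ message bits uncoded.

Transmitter 1 writes $\mathbf A$ into the blanks, in order, and replaces each pair in the pattern by its first component. It encodes the resulting string with a Shannon code for $\pi_1^N$. Transmitter 2 does the same with $\mathbf B$, the second components, and $\pi_2^N$.

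The receiver decodes both strings and aligns them. A position was blank if and only if its pair lies in $E$. The receiver therefore recovers the pattern and both source sequences without error.

*iii. The rate.* The two Shannon codewords have total expected length at most
$$2+n\sum_{e\in E}P(e)\log\frac{1+\theta}{w(e)}+n\sum_{e\notin E}w(e)\log\frac{1+\theta}{w(e)}.$$
By (2), this equals $2+n(H^*(A,B)+\rho)$. Adding the uncoded bits gives the sum-rate $R_0+H^*(A,B)$.

*iv. The converse.* Run any zero-error code on sources drawn from $Q^n$. The separate laws of $M_1$ and $M_2$ do not change, and decoding remains correct. Hence
$$H(M_1)+H(M_2)\ge H_Q(\mathbf A,\mathbf B,M_0)=nH^*(A,B)+\lfloor nR_0\rfloor.\qquad∎$$

*Proof of Proposition 1.* Take a scheme with a message. Fixing $M_0=m$ gives a scheme without one. Let $Q_m$ be a coupling that attains $H^*_{\mathbf Z}(M_1,M_2)$ for this scheme.

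Draw $M_0$ uniformly, and then draw $(M_1,M_2,\mathbf Z)$ from $Q_{M_0}$. Call the resulting law $Q$. Each index has its original distribution under $Q$. By the support condition, the two indices still determine $M_0$. Therefore
$$H(M_1)+H(M_2)\ge H(M_0)+H_Q(M_1,M_2|M_0)\ge\lfloor nR_0\rfloor+n\beta-o(n).\qquad∎$$

*Proof of Lemma 1.* Let each transmitter complement its uniform bits:
$$\mathbf X'=\mathbf X\oplus\mathbf Z\oplus\mathbf 1,\qquad\mathbf Y'=\mathbf Y\oplus\mathbf Z.$$
Let $M_1'$ and $M_2'$ be the corresponding indices. Both $(\mathbf X',\mathbf Y',\mathbf Z)$ and $(\mathbf X,\mathbf Y',\mathbf Z)$ have the law of the source.

Put $\mathbf F=\mathbf X\oplus\mathbf Y$, which is uniform and independent of $\mathbf Z$. Put also $\mathbf F'=\mathbf X'\oplus\mathbf Y'=\mathbf F\oplus\mathbf 1$. The decoder maps $(M_1,M_2)$ to $\mathbf F$, and it maps $(M_1,M_2')$ to $\mathbf F\oplus\mathbf Z$. The four indices thus determine $\mathbf Z$, so
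$$\begin{aligned}nh_b(p)=H(\mathbf Z|\mathbf F)&\le H(M_1,M_2|\mathbf F)+H(M_1',M_2'|\mathbf F')\\&=2\big(H(M_1,M_2)-n\big).\qquad∎\end{aligned}$$

## V. Generalization of Theorem 1

Write
$$a_z=P(X=1|Z=z),\quad b_z=P(Y=1|Z=z),\quad a=\mathbb E\,a_Z,\quad b=\mathbb E\,b_Z.$$
As $Q$ ranges over the couplings of $(X,Y,Z)$, the probability $Q(X=Y=1)$ ranges over the interval
$$\mathcal I=\big[\,\mathbb E\max(0,a_Z+b_Z-1),\ \mathbb E\min(a_Z,b_Z)\,\big].$$
By strict concavity of entropy, a coupling attains $H^*_Z(X,Y)$ exactly when this probability is the point of $\mathcal I$ nearest to $ab$.

For $v=(x,y)$, let $\bar v=(\bar x,\bar y)$. Given a coupling $Q$, put
$$\phi_z(v)=\frac{Q(v,z)}{\sqrt{Q(v)}},$$
with $\phi_z(v)=0$ if $Q(v)=0$. Call the source *aligned* if some coupling that attains $H^*_Z(X,Y)$ satisfies
$$\sum_v\phi_z(v)\phi_{z'}(\bar v)\le\sum_v\phi_z(v)\phi_{z'}(v)\qquad\text{for all }z,z'.\tag{3}$$
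For $z=z'$, this holds by the Cauchy–Schwarz inequality. For binary $Z$, it is therefore a single inequality. The source (1) is not aligned, which is why it needed Lemma 1.

**Theorem 3.** *Let $X,Y$ be binary, $Z$ finite, and $X-Z-Y$ a Markov chain.*

*(a) We have*
$$R_\infty=\inf\ \frac1nH^*_{\mathbf Z}(M_1,M_2),$$
*where the infimum is over all $n$ and all schemes without a message.*

*(b) If the source is aligned, then $R_\infty=H^*_Z(X,Y)$.*

*(c) If $Z$ is binary, the source is aligned whenever*
$$2\sqrt{ab}\le p\bar p\,\min_z(1-a_z-b_z).\tag{4}$$

**Theorem 4.** *Suppose the source is aligned.*

*(a) If $ab\in\mathcal I$, then $R^*(0)=H(X)+H(Y)$.*

*(b) If $Z$ is binary, $a_0>0$, $a_1=b_0=0$, and $P(Y=0|X=0)=1/r$ for a prime power $r$, then $R^*(0)=H(X,Y)$.*

Theorem 4(a) covers an open set of sources. For instance, take $p=1/2$, $(a_0,b_0)=(0.14,0.04)$ and $(a_1,b_1)=(0.04,0.14)$. Then (4) is strict, and $ab$ lies in the interior of $\mathcal I$. As in (1), the state $Z$ decides which bit is noisier. The bound of [7] is not tight here: it bounds $H(M_1,M_2)/n$ under the true law, so it cannot exceed $H(X,Y)$.

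If $0.14$ and $0.04$ are replaced by $0.175$ and $0.005$, then (4) still holds, but $ab\notin\mathcal I$. Theorem 3 then gives a value of $R_\infty$ strictly between $H(X,Y)$ and $H(X)+H(Y)$.

In Theorem 4(b), the true law is the only coupling, and (3) reads
$$\sqrt{ab}\le\frac{p\,\bar a_0\,\bar p\,\bar b_1}{1-a-b}.$$
Fix $r$ and $p<1/r$, and determine $b_1$ from $b=(1-a)(1-1/r)$. As $a_0\to0$, the left side tends to $0$ and the right side tends to $p(1-rp)>0$. Each prime power thus gives a two-parameter family of dependent sources whose optimal zero-error sum-rate is the Slepian–Wolf sum-rate.

The proofs use two lemmas, established at the end of the section.

**Lemma 2.** *Let $(A,B,Z)$ be a finite triple and let $\varepsilon>0$. There exist a length $k$, a bit $T_1$ determined by $(A^k,Z^k)$, and a bit $T_2$ determined by $(B^k,Z^k)$, such that*
$$H^*\big((A^k,T_1),(B^k,T_2)\big)\le k\big(H^*_Z(A,B)+\varepsilon\big).$$

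**Lemma 3.** *Let $Q$ be a coupling of $(X,Y,Z)$ that satisfies (3). When the sources are drawn from $Q^n$, every scheme without a message satisfies*
$$H_Q(M_1,M_2)\ge nH_Q(X,Y).$$

*Proof of Theorem 3.* (a) Proposition 1 shows that $R_\infty$ is at least the infimum.

Conversely, fix a scheme of length $n$ without a message, and apply Lemma 2 to the triple $(M_1,M_2,\mathbf Z)$. From $kn$ source symbols, each transmitter can compute its member of the resulting pair. Apply Theorem 2 to i.i.d. copies of this pair, and send any leftover source symbols uncoded. For all large $R_0$, the receiver recovers the message and all the indices, hence the sum, at a sum-rate of at most
$$R_0+\big(H^*_{\mathbf Z}(M_1,M_2)+\varepsilon\big)/n.$$

(b) The scheme with $n=1$, $M_1=X$ and $M_2=Y$ gives $R_\infty\le H^*_Z(X,Y)$. For any scheme, $Q^n$ induces a coupling of $(M_1,M_2,\mathbf Z)$. Lemma 3 and part (a) then give the reverse inequality.

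(c) Let $\mu=\min_z(1-a_z-b_z)$, which is nonnegative by (4). Then $\mathcal I$ starts at $0$, so a maximizing coupling has $Q(11)\le ab$. Also $Q(10)\le a$ and $Q(01)\le b$.

Since $\phi_z(v)=\sqrt{Q(v)}\,Q(z|v)$, each of the two pairs $\{v,\bar v\}$ contributes
$$\sqrt{Q(v)Q(\bar v)}\,\big[Q(0|v)Q(1|\bar v)+Q(0|\bar v)Q(1|v)\big]\le\sqrt{ab}$$
to the left side of (3).

Put $q_z=Q(00,z)$, so that $q_z\ge P(z)\mu$. If $\mu>0$, the right side of (3) is at least $q_0q_1/(q_0+q_1)\ge p\bar p\mu$. If $\mu=0$, the same lower bound is trivial. Thus (4) implies (3). ∎

*Proof of Theorem 4.* By Theorem 3(b), $R^*(0)\ge H^*_Z(X,Y)$. In case (a), this equals $H(X)+H(Y)$, which separate compression achieves. In case (b), it equals $H(X,Y)$, and we construct a matching scheme.

Fix $0<\varepsilon<\min(a,b)$ and let $k=\lfloor n(a-\varepsilon)\rfloor$. Given a $k\times n$ matrix over $\mathbb F_r$, call a set $J$ of positions *good* if the columns in $J$ have rank $k$. For a uniformly random matrix, a fixed $J$ fails to be good with probability at most $r^{k-|J|}$. We can therefore fix a matrix for which the support of $\mathbf X$ is good with probability $1-o(1)$. Let $C$ be its row space. If $J$ is good, each coset of $C$ contains at most one word that vanishes on $J$.

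Say that a coset *represents* $\mathbf y\in\{0,1\}^n$ if it contains a word with the same support as $\mathbf y$. Let $\mathcal Y$ consist of the sequences $\mathbf y$ of weight $|\mathbf y|\ge n(b-\varepsilon)$ whose zero set is good. For $\mathbf y\in\mathcal Y$, the $(r-1)^{|\mathbf y|}$ words with the same support as $\mathbf y$ lie in distinct cosets. A uniformly random coset therefore represents $\mathbf y$ with probability at least
$$\gamma=(r-1)^{n(b-\varepsilon)}\,r^{k-n}.$$
We now use the standard random covering argument. A list of $\lceil n/\gamma\rceil$ independent random cosets misses some $\mathbf y\in\mathcal Y$ with probability at most $2^n\exp(-n)<1$. Fix a list that misses none.

Let $J_0=\{i:z_i=0\}$. The transmitters act as follows, each using one extra bit to say which case applies.

- Transmitter 1 sends $\mathbf x$ with a Shannon code. It appends $\mathbf z$ if the support of $\mathbf x$ is not good.
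- If $\mathbf y\in\mathcal Y$ and $J_0$ is good, transmitter 2 sends the position in the list of a coset representing $\mathbf y$. Otherwise it sends $\mathbf y$ uncoded.

The support of $\mathbf x$ lies in $J_0$, and $\mathbf y$ vanishes on $J_0$. So whenever the receiver gets a coset, it knows a good set on which $\mathbf y$ vanishes, namely the support of $\mathbf x$ or $J_0$. It finds the unique word of the coset that vanishes there, and reads $\mathbf y$ from that word's support. No error occurs.

The same inclusions show that $\mathbf z$ or $\mathbf y$ is sent uncoded with probability $o(1)$. Letting $n\to\infty$ and then $\varepsilon\to0$, the sum-rate tends to
$$H(X)+(1-a)\log r-b\log(r-1).$$
Since $b=(1-a)(1-1/r)$, this equals $H(X)+(1-a)h_b(1/r)=H(X,Y)$. ∎

*Proof of Lemma 2.* By compactness, there is $\eta>0$ with the following property. If a law is supported within $\operatorname{supp}P$, and its $(A,Z)$- and $(B,Z)$-marginals are within total variation $\eta$ of those of $P$, then its $(A,B)$-entropy is at most $H^*_Z(A,B)+\varepsilon/2$.

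Set $T_1=0$ if the type of $(A^k,Z^k)$ is within $\eta$ of $P_{AZ}$, and $T_1=1$ otherwise. Define $T_2$ likewise. When $T_1=T_2=0$, the property applies to the joint type of $(A^k,B^k,Z^k)$. Counting by types, the number of values of $(A^k,B^k)$ that can occur with $T_1=T_2=0$ is at most
$$(k+1)^{|\mathcal A||\mathcal B|}\,2^{k(H^*_Z(A,B)+\varepsilon/2)}.$$

Now take any coupling of the pair $\big((A^k,T_1),(B^k,T_2)\big)$. It obeys the same support restriction. It also gives the event $(T_1,T_2)\ne(0,0)$ probability at most $P(T_1=1)+P(T_2=1)=o(1)$. Conditioning on $(T_1,T_2)$ bounds its entropy by
$$2+k\big(H^*_Z(A,B)+\varepsilon/2\big)+O(\log k)+o(1)\,k\log(|\mathcal A||\mathcal B|).$$
A large enough $k$ completes the proof. ∎

*Proof of Lemma 3.* We use the conditionally independent copy of [7], with product weights in place of counting by types.

We first recall the argument of [7, Lemma 2]. Fix $\mathbf z$ and $\tilde{\mathbf z}$. For $j=1,2$, suppose that $(\mathbf x_j,\mathbf y_j,\mathbf z)$ and $(\tilde{\mathbf x}_j,\tilde{\mathbf y}_j,\tilde{\mathbf z})$ have positive probability and give the same two indices. By the Markov chain, the same is true of $(\mathbf x_1,\mathbf y_2,\mathbf z)$ and $(\tilde{\mathbf x}_1,\tilde{\mathbf y}_2,\tilde{\mathbf z})$. Zero error then forces $\mathbf x_1\oplus\tilde{\mathbf x}_1=\mathbf y_2\oplus\tilde{\mathbf y}_2$. Hence there is one vector $\mathbf g=\mathbf g(\mathbf z,\tilde{\mathbf z})$ such that every such collision satisfies
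$$\tilde{\mathbf x}=\mathbf x\oplus\mathbf g,\qquad\tilde{\mathbf y}=\mathbf y\oplus\mathbf g.\tag{5}$$

Draw $S=(\mathbf X,\mathbf Y,\mathbf Z)$ from $Q^n$, and put $W=(M_1,M_2)$. Let $\tilde S$ be a conditionally independent copy of $S$ given $W$. Define $\Phi(s)=\prod_i\phi_{z_i}(x_i,y_i)$. Then
$$H(S,\tilde S)=2H(S)-H(W),\qquad\mathbb E\log\Phi(S)=-H(S)+\tfrac n2H_Q(X,Y).$$
Jensen's inequality gives
$$\begin{aligned}nH_Q(X,Y)-H(W)&=H(S,\tilde S)+\mathbb E\log\big(\Phi(S)\Phi(\tilde S)\big)\\&\le\log\sum_{(s,\tilde s)}\Phi(s)\Phi(\tilde s),\end{aligned}$$
where the sum runs over the support of $(S,\tilde S)$. By (5), this sum is at most
$$\sum_{\mathbf z,\tilde{\mathbf z}}\ \prod_{i=1}^n\ \sum_v\phi_{z_i}(v)\,\phi_{\tilde z_i}\big(v\oplus(g_i,g_i)\big).$$
By (3), replacing every $g_i$ by $0$ does not decrease it. It is therefore at most
$$\Big(\sum_v\Big(\sum_z\phi_z(v)\Big)^2\Big)^n=\Big(\sum_vQ(v)\Big)^n=1.$$
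Hence $H(W)\ge nH_Q(X,Y)$. ∎
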